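# Optimal Regret for Every Gap Profile in Multi-Armed Bandits with Fairness Constraints

Claude

*Autonomous unpublished manuscript*

## Abstract

How much must a robot lose while it learns which of $K$ teammates is most skilled, if each is promised a fraction $v$ of the turns? Claure et al. keep this promise by reserving time slots, and bound the regret in the remaining slots by $O(\sum_j \ln T/\Delta_j)$. We determine this regret up to universal constants, for every team size, block length, horizon and profile of gaps. Let $m=1/v-K$ be the number of unreserved slots per block, and let $0<\Delta_1\le\dots\le\Delta_{K-1}\le 1/4$ be the gaps. For long horizons the answer is

$$\sum_{j\le m}\frac{\ln(e+m/j)}{\Delta_j}\;+\;\max_{j>m}\frac{m\ln(j/m)}{\Delta_j}\;+\;\sum_{j>m^2}\frac{m}{j\,\Delta_j}.$$

One algorithm, which knows neither the gaps nor the horizon, attains this bound. No algorithm on the same schedule has a better guarantee over the instances whose sorted gaps are at least these, even if it is designed for that class. The upper bound extends to the randomized schedule.

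**Keywords:** multi-armed bandits; fairness; bounded regret; lower bounds

## 1 Introduction

A robot that hands out work to a team has to learn who works best without neglecting anyone. Suppose that it serves ten workers and owes each of them one part in every twenty. Half of its deliveries are then fixed in advance. Those deliveries also reveal how skilled each worker is, so the robot should eventually be able to stop experimenting with the other half.

Claure, Chen, Modi, Jung and Nikolaidis [1] model this problem as a bandit in which each arm has a minimum pull rate $v$. They reserve slots for every arm and run UCB in the other slots. Their main theorem states that

$$\mathrm{Reg}_T\le\sum_{j:\Delta_j>0}\left[\frac{16\ln T}{\Delta_j}\cdot\frac{1-Kv}{1-(K-1)v}+2(1-Kv)^2\Delta_j\right]+O(K),\tag{1}$$

with worst case $O(\sqrt{TK\ln T}+K\ln T)$. If a block has even one unreserved slot, the fraction involving $v$ is at least $1/2$. The leading term of (1) therefore credits the reserved slots with a factor of two at most.

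Work on free side observations already shows that such information can make regret bounded in $T$ [9, 10]. We ask for its exact order as a function of all the parameters at once, including the whole vector of gaps.

The answer depends on the *rank* of each gap. With $m$ unreserved slots per block, the $m$ closest competitors are paid for one by one. Those ranked between $m$ and $m^2$ enter only through a maximum. The remaining ones enter through a harmonic sum. Theorem 1 gives an anytime algorithm that attains this, Theorem 2 carries it over to the randomized schedule, and Theorem 3 is a lower bound that matches Theorem 1 at every horizon.

## 2 Background

### 2.1 Minimum-Rate Fairness

Li, Liu and Ji [2] impose minimum rates in the long run, while Claure et al. [1] impose them throughout the task. Chen et al. [3] extend the randomized version to contextual problems.

Patil et al. [4] also impose the rates at all times, and prove that their $r$-regret is constant for large $T$. That quantity lets an early exploratory pull count toward a later quota. Under the schedules of [1], such a pull is never refunded. We use the schedules and the regret of [1].

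### 2.2 Stochastic Bandits with Extra Observations

There are $K\ge2$ arms. Arm $i$ gives independent rewards in $[0,1]$ from a fixed distribution with mean $\mu_i$. Put $\mu^*=\max_i\mu_i$ and $\Delta_i=\mu^*-\mu_i$. For the analysis only, we number the arms so that $0=\Delta_0\le\Delta_1\le\dots\le\Delta_{K-1}$. We call $\Delta=(\Delta_1,\dots,\Delta_{K-1})$ the *gap profile*.

Without constraints, UCB [5] has logarithmic regret. MOSS [6] reaches the minimax rate by dividing the horizon in the confidence level by the number of arms. Lattimore [7, 8] replaces this number by an effective number of competitors, estimated from the pull counts, and proves nearly matching finite-time lower bounds.

The closest earlier result is that of Degenne, Garcelon and Perchet [9]. Their passive learner receives at most one free observation per round, which corresponds to $m\ge K$ here. In our notation their upper bound is

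$$O\Big(\sum_j\frac1{\Delta_j}\ln\frac{m}{\Delta_j^2}\Big).\tag{2}$$

Their lower bound assumes that the algorithm has a UCB-type guarantee, and they point out that (2) does not match it in the gaps.

Gur and Momeni [10] treat arbitrary arrival patterns, with optimality stated over classes defined by the smallest gap alone. Hou, Zhong and Tan [11] study a budget of free exploration. With full information, the optimal regret in terms of the smallest gap is $\Theta(\ln K/\Delta_1)$ [12]. We know of no earlier tight bound for general profiles under a minimum-rate schedule.

## 3 Algorithm

We treat the deterministic schedule first and then the randomized one. All proofs are in the Appendix. The letters $c,C$ denote positive universal constants, $\ln_+x=\max\{0,\ln x\}$, and $\rho=1-Kv$.

### 3.1 Strict-rate-constrained Ticket UCB

**Definition 1.** Let $1/v$ be an integer larger than $K$, and put $m=1/v-K$. The *strict schedule* pulls each arm once and then proceeds in blocks of $1/v$ slots. In each block, $K$ fixed *forced* slots go to the arms, one each. The other $m$ slots are *free*.

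Let $D$ be the number of free slots up to time $T$, and let $i_d$ be the arm pulled in the $d$-th of them. The regret of [1] is

$$\mathrm{Reg}_T=\mathbb E\sum_{d=1}^D\Delta_{i_d}.$$

We assume $D\ge1$. If $T$ ends a block, then $D=\rho(T-K)$.

> **Algorithm 1: Ticket UCB**
>
> **Input:** $K$ and $m$.
>
> **Batches.** Replace each observed reward $x$ by an independent Bernoulli($x$) bit. Cut the bits of each arm, from forced and free pulls alike, into consecutive batches. Batch $r=0,1,\dots$ of arm $i$ has size $4^r$ and mean $X_{i,r}$. The *level* of an arm is the index of its last complete batch.
>
> **Tickets.** When arm $i$ completes batch $r$, it enters the *cell* $(r,\lfloor2^rX_{i,r}\rfloor)$. Its *ticket* $\tau_{i,r}$ is the number of arms that have entered this cell so far, itself included.
>
> **Shortlists.** Let $s_p=1+4+\dots+4^p$. *Phase* $p\ge0$ consists of the blocks $b$ with $s_p\le b<s_{p+1}$. For $p\ge1$, the *shortlist* $L_p$ holds the $\min\{m,K\}$ arms with the largest $X_{i,p-1}$, with ties broken uniformly at random. The list $L_0$ is a uniformly random set of that size.
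>
> **Pulls.** Follow the schedule in forced slots. In free slot $d$ of phase $p$, pull an arm $i\in L_p$ that maximizes
> $$U_d(i)=X_{i,r}+2\sqrt{4^{-r}\ln_+\frac{d}{4^r\tau_{i,r}}},\qquad r=\text{current level of }i.$$

The forced slots are those of [1], so the fairness guarantee is unchanged.

The index has the form of MOSS, and tickets serve the purpose of Lattimore's effective number of arms. An arm gets less optimism when many others have already shown the same score on the same amount of data. The reduction to bits is due to Agrawal and Goyal [13]. Screening on separate samples is familiar from best-arm identification [14].

**Definition 2.** A *profile* is a nondecreasing vector $\delta\in[0,1]^{K-1}$. If its entries are positive, put $\Psi(\delta)=\Psi_1+\Psi_2+\Psi_3$, where

$$\Psi_1=\sum_{j\le m}\frac1{\delta_j}\ln\Big(e+\frac{\min\{m,D\delta_j^2\}}{j}\Big),\qquad\Psi_2=\max_{j>m}\frac{m\ln(j/m)}{\delta_j},\qquad\Psi_3=\sum_{j>m^2}\frac m{j\delta_j}.$$

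Indices range over $1,\dots,K-1$, and empty sums and maxima are zero. For any profile, write $\delta\vee\eta$ for the vector with entries $\max\{\delta_j,\eta\}$, and put

$$\Phi(\delta)=\min\Big\{D,\ \inf_{0<\eta\le1}\big[D\eta+\Psi(\delta\vee\eta)\big]\Big\}.$$

**Theorem 1.** *On every instance and at every horizon, Algorithm 1 satisfies*

$$\mathrm{Reg}_T\le C\,\Phi(\Delta).\tag{3}$$

*If $\Delta_{\min}$ is the smallest positive gap, it also satisfies the horizon-free bound*

$$\mathrm{Reg}_T\le C\sum_{j=1}^{K-1}\frac{\ln(1+m/j)}{\max\{\Delta_j,\Delta_{\min}\}}.\tag{4}$$

*In the worst case, $\mathrm{Reg}_T\le C\sqrt{DK\rho\ln(e/\rho)}$. At the end of a block this is at most $C\rho\sqrt{KT\ln(e/\rho)}$.*

### 3.2 Stochastic-rate-constrained Ticket UCB

Let $0<v<1/K$. After the first $K$ pulls, the *stochastic schedule* of [1] treats the slots independently. A slot is forced to each given arm with probability $v$, and is free with probability $\rho$. The regret is again the expected sum of the gaps over the free slots.

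> **Algorithm 2: Buffered Ticket UCB**
>
> **Input:** $K$ and $v$. Put $m=5\lceil\rho/v\rceil$ and $w=m\lceil\ln_+(K/m)\rceil$.
>
> Store the initial and forced rewards of each arm in a queue. Fill the first $w$ free slots arbitrarily and discard their rewards.
>
> At each later free slot, advance a simulated copy of Algorithm 1 with parameter $m$, serving its initial and forced pulls from the queues. Stop when the copy requests a free pull, or a forced pull of an arm whose queue is empty. Make that pull in the real slot and pass the reward to the copy.

After the first $K$ pulls, every arm has conditional probability at least $v$ in every slot.

**Theorem 2.** *Algorithm 2 satisfies (3) and (4) with $m=5\lceil\rho/v\rceil$ and $D=\rho(T-K)$.*

## 4 Evaluation

We compare Algorithm 1 first with all possible algorithms and then with the earlier bounds.

### 4.1 Lower Bound

Let $\mathcal E(\delta)$ be the set of instances whose sorted gaps satisfy $\Delta_j\ge\delta_j$ for all $j$.

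**Theorem 3.** *Fix a strict schedule, a horizon, and a profile with $\delta_{K-1}\le1/4$. Then*

$$c\,\Phi(\delta)\le\inf_{\text{algorithms}}\ \sup_{\mathcal E(\delta)}\mathrm{Reg}_T\le C\,\Phi(\delta).$$

*The infimum is over all algorithms that follow the schedule, including those that know $\delta$ and $T$. The lower bound uses only Bernoulli rewards. Algorithm 1 attains the upper bound for all $\delta$ and $T$ simultaneously.*

On these profiles, therefore, every valid regret bound that is nonincreasing in the gaps is at least $c\Phi$. The case $\delta=0$ shows that the minimax regret has order $\min\{D,\sqrt{DK\rho\ln(e/\rho)}\}$.

### 4.2 Comparison

If the best arm is unique, then $\Phi(\Delta)\le\Psi(\Delta)\le C\ln(e+\min\{m,T\})\sum_j1/\Delta_j$. Up to a constant, (3) is then never worse than (1) or (2).

Let $\Psi_\infty$ be $\Psi$ with $\min\{m,D\delta_j^2\}$ replaced by $m$. This is the formula in the abstract. Considering $\eta\le\delta_1$ and $\eta>\delta_1$ separately shows that $\Phi=\Psi_\infty$ once $D\ge\max\{m/\delta_1^2,\Psi_\infty/\delta_1\}$. The table gives orders of magnitude in this range, for large $K$ and small $\epsilon$.

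| Schedule | Gap $\Delta_j$ | Optimal regret | Dominant term |
|---|---|---|---|
| $m=K$ | $\epsilon$ | $K/\epsilon$ | $\Psi_1$ |
| $m^2=K-1$ | $\epsilon$ | $(m\ln m)/\epsilon$ | $\Psi_2$ |
| $m=1$ | $\epsilon\ln(ej)$ | $(\ln\ln K)/\epsilon$ | $\Psi_3$ |
| $m^2=K-1$ | $\epsilon\ln(e+j/m)$ | $m/\epsilon$ | $\Psi_1$ and $\Psi_2$ |

In the first row, (1) gives $(K/\epsilon)\ln T$ and (2) gives $(K/\epsilon)\ln(K/\epsilon^2)$. In the second, (1) gives $(m^2/\epsilon)\ln T$. The first three rows show that none of the three terms can be dropped.

## 5 Discussion

The simple bound (4) is tight for long horizons whenever $m\ge K-1$, which includes every schedule that reserves at most half of the slots. It is not tight in general. In the last row of the table it has order $(m/\epsilon)\ln\ln m$.

The threshold $m^2$ comes from the shortlist. A list of $m$ arms has $m$ chances to contain a good one. If there are also $m$ good arms, the list can absorb about $m^2$ competitors. Lemma 2 makes this precise.

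### 5.1 Limitations

The constants are large, so (1) may be numerically smaller at short horizons. The lower bound is proved for the strict schedule only. It concerns the classes $\mathcal E(\delta)$, and an algorithm tailored to one instance can of course do better on that instance. We assume a common rate for all arms, and we have not studied how people respond to these algorithms.

## 6 Conclusion

We have determined, up to universal constants, the regret of learning under the strict fairness schedule of Claure et al. It depends on the schedule through the number of free slots per block, and on the team through the ranked gaps. One algorithm attains it without knowing the gaps or the length of the task.

## Appendix

### A.1 Notations

We write $a\lesssim b$ for $a\le Cb$, and $a\asymp b$ if also $b\lesssim a$. A number is *dyadic* if it equals $2^{-q}$ for an integer $q\ge0$. The square-root term of $U_d$, including its factor 2, is the *bonus*.

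To analyze Algorithm 1, we draw an infinite sequence of bits for each arm in advance. All the $X_{i,r}$ are then defined, whether or not they are observed, and they are independent.

### A.2 Auxiliary Theorems and Lemmas

We use two standard results.

**Hoeffding's inequality.** If $S$ is a sum of $n$ independent variables, each with values in an interval of length 1, then $\mathbb P(S-\mathbb ES\ge x)\le e^{-2x^2/n}$ for $x\ge0$.

**Change of measure** [15, Theorem 14.2 and Lemma 15.1]. Suppose two instances differ only in one arm, whose laws are $\nu$ and $\nu'$. Let $N$ be the number of observations of that arm up to a fixed time, and let $A$ be an event determined by that time. Then

$$\mathbb P(A)+\mathbb P'(A^c)\ge\tfrac12\exp\big(-\mathbb E[N]\,\mathrm{KL}(\nu,\nu')\big).$$

**Lemma 1.** *For $A,\theta>0$,*

$$\sum_{r\ge0}2^re^{-\theta4^r}\le\frac2{\sqrt\theta},\qquad\sum_{r\ge0}4^r\min\{1,Ae^{-\theta4^r}\}\le\frac{2(1+\ln_+A)}\theta,\qquad\sum_{j\ge1}\ln_+\frac Aj\le A.$$

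*Proof.* By monotonicity, the sums are at most $2\int_0^\infty e^{-\theta y^2}dy$, $\frac43\int_0^\infty\min\{1,Ae^{-\theta y}\}dy$ and $\int_0^A\ln(A/y)\,dy$, respectively. ∎

**Lemma 2.** *Let $o_p$ be the arm of smallest index in $L_p$, so that it has the best mean there. For $\gamma>0$, let $n\ge1$ be the number of arms with gap at most $\gamma/2$. Then*

$$\mathbb P(\Delta_{o_p}>\gamma)\le\frac3{mn}\sum_{j:\Delta_j>\gamma}e^{-4^p\Delta_j^2/16}.$$

*Proof.* The left side is zero if $m\ge K$, so assume $m<K$. Put $u=4^{p-1}$ for $p\ge1$ and $u=0$ for $p=0$. The shortlist consists of the $m$ largest among independent scores $Y_i=\mathrm{Bin}(u,\mu_i)+\mathrm{Unif}(0,1)$.

Call the $n$ arms in the statement *good*, and fix $j$ with $\Delta_j>\gamma$. Lowering every good mean to $\bar\mu=\mu^*-\gamma/2\in(\mu_j,1)$ can only increase the probability that $j$ beats all good arms.

Let $Y'_0,\dots,Y'_n$ be independent scores with parameter $\bar\mu$. The density $f$ of $Y_j$ relative to $Y'_0$ is nonincreasing, because $\mu_j<\bar\mu$. By symmetry, the probability that $j$ beats all good arms is at most

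$$\mathbb E\big[f(Y'_0)\mathbf 1\{Y'_0=\max_lY'_l\}\big]=\frac{\mathbb Ef(\max_lY'_l)}{n+1}\le\frac{\mathbb Ef(\max\{Y'_0,Y'_1\})}{n+1}=\frac{2\,\mathbb P(Y_j>Y'_1)}{n+1}.$$

Since $\bar\mu-\mu_j\ge\Delta_j/2$, Hoeffding's inequality gives

$$\mathbb P(Y_j>Y'_1)\le e^{-u\Delta_j^2/4}\le e^{1/16}e^{-4^p\Delta_j^2/16}.$$

If $\Delta_{o_p}>\gamma$, then at least $m$ arms with gap above $\gamma$ beat all good arms. Markov's inequality completes the proof. ∎

**Lemma 3.** *Let $\delta$ be a positive profile. Put $\Psi=\Psi(\delta)$, $\beta=2^{-10}$ and $V_r=\sum_{j\ge1}e^{-\beta4^r\delta_j^2}$.*

*(i) If $m<K$ and $\theta=\beta m\delta_m/\Psi$, then $\min\{1,\frac1m\sum_{j>m}e^{-\beta4^r\delta_j^2}\}\le e^{2-\theta4^r}$.*

*(ii) For every $m$, $\sum_{r\ge0}2^r\min\{m,V_r\}\lesssim\Psi$.*

*Proof.* (i) We have $m/\delta_m\le\Psi_1$. For $j>m$ it follows that $m\ln(ej/m)/\delta_j\le\Psi_1+\Psi_2$. Together with $\delta_j\ge\delta_m$, this gives $\beta\delta_j^2\ge\theta\ln(ej/m)$.

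Put $y=\theta4^r$. The claim is trivial for $y<2$. For $y\ge2$,

$$\frac1m\sum_{j>m}(ej/m)^{-y}\le e^{-y}\int_1^\infty x^{-y}dx\le e^{-y}.$$

(ii) By Lemma 1, the indices $j\le m$ contribute $\lesssim\sum_{j\le m}1/\delta_j\le\Psi_1$. By (i) and Lemma 1, any other indices contribute $\lesssim m/\sqrt\theta$. This is $\lesssim\Psi$ because $\delta_m\ge m/\Psi$. ∎

**Lemma 4.** *(i) $\Psi$ and $\Phi$ are nonincreasing in the profile.*

*(ii) $\Psi(\delta)\lesssim\sum_j\ln(1+m/j)/\delta_j$.*

*(iii) Put $\kappa=\min\{m,K-1\}+m\ln_+\frac{K-1}m$. Then $\Psi\ge\kappa$ on every positive profile, and $\Phi(0)\asymp\min\{D,\sqrt{D\kappa}\}$.*

*Proof.* (i) For $A\ge0$ and $y=e+Ax^2$, the derivative of $x^{-1}\ln(e+Ax^2)$ has the sign of $2-2e/y-\ln y$. This is at most $1-\ln(2e)<0$. Each term of $\Psi_1$ is thus a minimum of two nonincreasing functions. The other terms are clearly nonincreasing.

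(ii) For $j\le m$, use $\ln(e+m/j)\le2\ln(1+m/j)$. For $j>m$, use $m/j\le2\ln(1+m/j)$ and $m\ln(j/m)/\delta_j\le2\sum_{m<l\le j}m/(l\delta_l)$.

(iii) We have $\ln(e+x)\le2+\ln_+x$. With the third sum of Lemma 1, this gives

$$\kappa/\eta\le\Psi(\eta,\dots,\eta)\le D\eta+2\kappa/\eta.$$

The first claim follows from (i) and $\eta=1$. The second follows by optimizing over $\eta$. ∎

### A.3 Proof for Algorithm 1

#### Notations

Fix $\eta\in(0,1]$. Put $\delta=\Delta\vee\eta$, and take $\Psi,\beta,V_r,\theta$ from Lemma 3. Note that $\Delta_j\le\delta_j\le\max\{\Delta_j,\delta_1\}$.

A free pull of arm $i$ is *costly* if $\Delta_i\ge\eta$. Its *cost* is then $\Delta_i=\delta_i\ge\delta_1$. We will prove that

$$\mathbb E[\text{total cost of costly pulls}]\lesssim\Psi.\tag{5}$$

For dyadic $\epsilon$, let $k_\epsilon$ be the number of indices $j$ with $\epsilon/2<\delta_j\le\epsilon$. Since $\delta$ is sorted,

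$$j\le k_\epsilon\ \Longrightarrow\ \delta_j\le\epsilon.\tag{6}$$

Free slot $d$ lies in block $b=\lceil d/m\rceil$, and every arm has at least $b$ samples when that block starts. This and the definition of the batches give four facts.

- **(F1)** Phase $p$ has at most $m4^{p+1}$ free slots, and during it every arm has level at least $p$.
- **(F2)** An arm is pulled at most $4^{r+1}$ times while it has level $r$.
- **(F3)** If some arm has level $r$ at free slot $d$, then $d<ms_{r+1}\le6m4^r$.
- **(F4)** $L_p$ is independent of the family of all $X_{i,r}$ with $r\ge p$.

#### Main Proof

**First we sort the costly pulls into four types.** Consider a costly pull of arm $i$ in free slot $d$ of phase $p$. Write $o=o_p$, and let $X_i$ be the current batch mean of $i$. Since $U_d(i)\ge U_d(o)$,

$$\Delta_i\le\Delta_o+\big(\mu_o-U_d(o)\big)+|X_i-\mu_i|+\big(U_d(i)-X_i\big).$$

At least one of the four terms is at least $\Delta_i/4$. The *type* of the pull is the position of the first such term.

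**Type 1: the shortlist is poor.** This requires $m<K$. Here $\Delta_o\ge\delta_1/4$, so some dyadic $\gamma\ge\delta_1/8$ satisfies $\gamma<\Delta_o\le2\gamma$. The cost is at most $8\gamma$. By (F1), the expected cost of this type is

$$\lesssim\sum_{\text{dyadic }\gamma\ge\delta_1/8}m\gamma\,Q(\gamma),\qquad Q(\gamma)=\sum_{p\ge0}4^p\,\mathbb P(\Delta_{o_p}>\gamma).$$

For these $\gamma$, the inequality $\Delta_j>\gamma$ implies $\Delta_j\ge\delta_j/8$. Lemma 2 therefore gives

$$\mathbb P(\Delta_{o_p}>\gamma)\le3\min\Big\{1,\frac1{mn}\sum_{j:\delta_j>\gamma}e^{-\beta4^p\delta_j^2}\Big\}.\tag{7}$$

Below we use that $x\mapsto\min\{1,x\}$ is subadditive.

For $\gamma<2\delta_m$, use $n\ge1$ and split the sum in (7) at $j=m$. Lemmas 1 and 3(i) give

$$Q(\gamma)\lesssim\frac1m\sum_{j\le m:\ \delta_j>\gamma}\frac1{\delta_j^2}+\frac1\theta.$$

These values of $\gamma$ contribute $\lesssim\sum_{j\le m}1/\delta_j+m\delta_m/\theta\lesssim\Psi$.

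For $\gamma\ge2\delta_m$, we have $n>m$. Group the indices in (7) by the dyadic range of $\delta_j$. Lemma 1 gives

$$Q(\gamma)\lesssim\sum_{\text{dyadic }\epsilon>\gamma}\frac{1+\ln_+(k_\epsilon/m^2)}{\epsilon^2}.$$

Moreover, $\ln_+(k_\epsilon/m^2)\le2\sum_{m^2<j\le k_\epsilon}1/j$. Summing first over $\gamma<\epsilon$ and then using (6), these values of $\gamma$ contribute

$$\lesssim\sum_{\text{dyadic }\epsilon>\delta_m}\frac m\epsilon\Big(1+\sum_{m^2<j\le k_\epsilon}\frac1j\Big)\lesssim\frac m{\delta_m}+\Psi_3\le\Psi.$$

**Type 2: the best listed arm is underrated.** Let $r\ge p$ be the level of $o$, and define

$$Z=2^r(\mu_o-X_{o,r})_+,\qquad y_j=2^r(\mu^*-X_{j,r})_+,$$

$$S_r=\sum_{j=0}^{K-1}e^{-y_j^2/32},\qquad S'=\sum_{j\ne o}e^{-y_j^2/32}.$$

The pull is of type 2 and not of type 1, so $\Delta_o<\Delta_i/4\le2^{-r}Z-(\text{bonus of }o)$. Hence

$$\Delta_i\le4\cdot2^{-r}Z,\qquad Z\ge2^r\delta_1/4,\qquad y_o\le2Z,\qquad d\le4^r\tau_{o,r}e^{Z^2/4}.$$

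Every arm $j$ in the cell of $o$ has $y_j\le2Z+1$. Since $(2Z+1)^2/32\le Z^2/4+1/16$, we get $\tau_{o,r}\le2e^{Z^2/4}(1+S')$. Thus $d\le2\cdot4^r(1+S')e^{Z^2/2}$.

It follows that both

$$e^{Z^2/2-4^r\delta_1^2/32}\qquad\text{and}\qquad4e^{Z^2}\min\Big\{1,\Big(\frac{4^r(1+S')}d\Big)^2\Big\}$$

are at least 1. Multiplying the bound on $\Delta_i$ by them gives

$$\Delta_i\le16\cdot2^{-r}e^{-4^r\delta_1^2/32}\;Ze^{3Z^2/2}\;\min\Big\{1,\Big(\frac{4^r(1+S')}d\Big)^2\Big\}.\tag{8}$$

The right side of (8) is defined for every $r\ge p$, whatever the actual level of $o$. By (F3), the type 2 cost of slot $d$ is at most its sum over all $r\ge p$ with $d\le6m4^r$.

Fix such an $r$ and condition on $L_p$. By (F4), $Z$ is independent of $S'$, and $\mathbb P(Z\ge z\mid L_p)\le e^{-2z^2}$ for $z>0$. So $Ze^{3Z^2/2}$ has conditional mean at most a constant. After integrating out $Z$, we replace $S'$ by the larger $S_r$, which does not depend on the phase.

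Now sum over $d\le6m4^r$, using $\sum_{d\ge1}\min\{1,(Y/d)^2\}\le2Y$. Level $r$ contributes

$$\lesssim2^re^{-4^r\delta_1^2/32}\min\{m,1+\mathbb ES_r\}.$$

Splitting on the event $X_{j,r}-\mu_j\ge\Delta_j/2$ gives $\mathbb Ee^{-y_j^2/32}\le2e^{-4^r\Delta_j^2/128}$. Since $\delta_j^2\le\Delta_j^2+\delta_1^2$, we obtain

$$e^{-4^r\delta_1^2/32}(1+\mathbb ES_r)\le4V_r.$$

The expected cost of this type is therefore $\lesssim\sum_r2^r\min\{m,V_r\}\lesssim\Psi$, by Lemma 3(ii).

**Type 3: the pulled arm is misjudged.** We bound in two ways the expected cost of the pulls for which the pulled arm has level $r$. By (F2) and Hoeffding's inequality, it is at most

$$\sum_{j:\Delta_j\ge\eta}4^{r+1}\delta_j\cdot2e^{-4^r\delta_j^2/8}\lesssim2^rV_r.$$

For the second bound, put $W_i=2^r|X_{i,r}-\mu_i|$, so that $\mathbb EW_i^2\le1/4$. Such a pull occurs in a phase $p\le r$, and its cost is at most

$$4\cdot2^{-r}W_i\le4\big(2^{-p}+2^{p-2r}W_i^2\big).$$

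By (F1) and (F2), the total in phase $p$ is at most $16\cdot2^p\big(m+\sum_{i\in L_p}W_i^2\big)$. By (F4), this has mean at most $20m2^p$. The sum over $p\le r$ is at most $40m2^r$.

The expected cost of this type is again $\lesssim\sum_r2^r\min\{m,V_r\}\lesssim\Psi$.

**Type 4: the bonus is large.** Fix a dyadic $\epsilon=2^{-q}$ with $k_\epsilon\ge1$, and consider the pulls with $\epsilon/2<\Delta_i\le\epsilon$. Put $k=\min\{k_\epsilon,m\}$ and $a=a(\epsilon)=\min\{m,D\epsilon^2\}$.

By (F2) and (F3), at most $2k4^q$ of these pulls occur at levels below $q$. They cost at most $2k/\epsilon$.

Now take a level $r\ge q$ and put $x=2^{r-q}$. The pull is not of type 3, so $\mu^*-X_{i,r}\in(3\epsilon/8,5\epsilon/4)$. This leaves at most $2x$ possible cells. The bonus is at least $\epsilon/8$, so (F3) and $d\le D$ give

$$\tau_{i,r}\le d\,4^{-r}e^{-x^2/256}\le6ae^{-x^2/256}.$$

Tickets within a cell are distinct positive integers. The number of arms that receive such a pull at level $r$ is therefore at most

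$$\min\{k_\epsilon,12xae^{-x^2/256}\}\lesssim\min\{k,ae^{-x^2/512}\},$$

where we used $a\le m$. By (F2), each of these arms costs at most $4x^2/\epsilon$. Lemma 1 now bounds the cost over all levels by

$$\lesssim\frac k\epsilon\Big(1+\ln_+\frac ak\Big)\lesssim\frac1\epsilon\sum_{j\le k}\ln\Big(e+\frac{a(\epsilon)}j\Big).$$

By (6), an index $j$ appears only if $j\le m$ and $\epsilon\ge\delta_j$. For such $\epsilon$,

$$\ln\big(e+a(\epsilon)/j\big)\le\ln\big(e+\min\{m,D\delta_j^2\}/j\big)+2\ln(\epsilon/\delta_j).$$

Summing over dyadic $\epsilon\ge\delta_j$ and then over $j$ gives $\lesssim\Psi_1$. This completes the proof of (5).

**Finally we collect the bounds.** The pulls that are not costly add at most $D\eta$, and $\mathrm{Reg}_T\le D$ always. This proves (3).

For $\eta=\Delta_{\min}$, the pulls that are not costly add nothing. So (5) and Lemma 4(ii) give (4).

Since $\rho=m/(m+K)$, considering $m\ge K-1$ and $m<K-1$ separately gives $\kappa\asymp K\rho\ln(e/\rho)$. Parts (i) and (iii) of Lemma 4 then give the worst-case bound. ∎

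### A.4 Proof for Algorithm 2

#### Notations

A *purchase* is a real free slot spent on a forced pull of the copy. Extend the schedule indefinitely and fix an arm. Let $F(n)$ be its number of forced pulls before the $n$-th real free slot, not counting the initial pull, with $F(0)=0$.

#### Main Proof

**First we bound the purchases.** The variable $F(n)$ is a sum of $n$ independent geometric variables $G$, with

$$\mathbb Ee^{-G}=\big(1+(1-e^{-1})v/\rho\big)^{-1}.$$

By Bernoulli's inequality and the choice of $m$, we have $\mathbb Ee^{-F(m)}\le(2-e^{-1})^{-5}\le e^{-2}$.

Suppose the $l$-th purchase for this arm occurs in simulated block $b$. At least $w+m(b-1)$ real free slots have passed, and the queue is empty. The copy's $b$ forced pulls of this arm have used $l$ purchases and all the forced rewards so far. Hence $l\le b-F(w+m(b-1))$.

Since $x_+\le e^x$, the expected number of purchases for this arm is at most

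$$\sum_{b\ge1}\mathbb Ee^{\,b-F(w+m(b-1))}\lesssim e^{-2w/m}\le\min\{1,m/K\}.$$

The first $w$ free slots and all the purchases therefore cost $\lesssim w+\min\{K,m\}\lesssim\kappa$ in expectation. By Lemma 4(iii), this is $\lesssim\Psi(\Delta\vee\eta)$ for every $\eta$.

**Next we bound the cost of the copy.** Condition on the real schedule. It determines the queue lengths, and hence the number $D'$ of free pulls that the copy makes by time $T$. No reward is inspected before it is passed to the copy, and none is passed twice. The copy is thus an ordinary run of Algorithm 1, and (5) applies with $D'$ in place of $D$.

The function $\Psi$ is nondecreasing and concave in $D$, and $\mathbb ED'\le D$. Jensen's inequality and the first step give (5) for Algorithm 2. The bounds (3) and (4) follow as in A.3. ∎

### A.5 Proof of the Lower Bound

The upper bound in Theorem 3 follows from (3) and Lemma 4(i). We prove the lower bound.

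#### Notations

Fix an algorithm, and let $R>0$ be any upper bound on its regret over the Bernoulli instances in $\mathcal E(\delta)$.

Reveal the forced rewards of each block at the start of that block. This can only help the learner, and it makes the problem symmetric in the arms. Then relabel the arms by a uniformly random permutation, which preserves the bound $R$. Arms with equal laws now have equal expected pull counts. Symmetric strategies are used in a similar way in [16].

Put $B=8e^{19}R$ and $\eta=B/D$. If $\eta>1/4$, then $R\gtrsim D\ge\Phi(\delta)$ and we are done. Otherwise replace $\delta$ by $\delta\vee\eta$, which shrinks the class. We then have

$$\eta\le\delta_j\le1/4,\qquad D\delta_j\ge B>2R.\tag{9}$$

Since $D\eta=B$, it is enough to prove $\Psi(\delta)\lesssim R$.

#### Main Proof

**First we bound $\Psi_1$.** The change of measure in this step is the usual one, as in [7, 8]. Applying it before the forced samples become informative is an idea of [9].

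Take means $\mu_0=1/2$ and $\mu_j=1/2-\delta_j$. Let $n_j$ be the expected number of free pulls of arm $j$, so that $\sum_j\delta_jn_j\le R$.

Fix $j$, and form an alternative instance by raising $\mu_j$ to $1/2+\delta_j$. Arm 0 now has gap $\delta_j$, and each arm $l\ne0,j$ has gap $\delta_l+\delta_j$. So the alternative lies in $\mathcal E(\delta)$. The divergence between the two laws of arm $j$ is at most $16\delta_j^2$.

Put $d_j=\min\{D,m\lceil\delta_j^{-2}\rceil\}$ and $u_j=\min\{D\delta_j,m/\delta_j\}\le d_j\delta_j$. Let $A$ be the event that arm $j$ takes more than half of the first $d_j$ free slots. The regret bounds on the two instances give $\mathbb P(A)+\mathbb P'(A^c)\le4R/u_j$.

By free slot $d_j$, at most $\delta_j^{-2}+2$ initial and forced rewards of arm $j$ have been revealed. Hence $4R/u_j\ge\frac12\exp(-16\delta_j^2n_j-18)$. With $\lambda_j=\ln_+(eu_j/B)$, this gives $\lambda_j\le16\delta_j^2n_j$, and so

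$$\sum_j\lambda_j/\delta_j\le16R.\tag{10}$$

Split the indices $j\le m$ into three groups, and recall that $\ln(e+x)\le2+\ln_+x$.

- Suppose $D\delta_j^2\le m$. Then $\lambda_j=1+\ln(\delta_j/\eta)$, so $\ln(e+D\delta_j^2/j)\le2\lambda_j+\ln_+(D\eta^2/j)$. By Lemma 1, $\sum_j\delta_j^{-1}\ln_+(D\eta^2/j)\le D\eta=B$.
- Suppose $D\delta_j^2>m$ and $m/\delta_j\ge B\sqrt{m/j}$. Then $\ln(e+m/j)\le2\lambda_j$.
- For the remaining indices, $1/\delta_j<B/\sqrt{mj}$. Their terms in $\Psi_1$ sum to at most $B\int_0^1(2-\ln x)x^{-1/2}dx=8B$.

Together with (10), this gives $\Psi_1\le32R+9B\lesssim R$.

**Next we show that a good arm is hard to find in a crowd.**

**Lemma 5.** *Let $0<\epsilon\le1/4$. Consider a Bernoulli instance with $k$ arms of mean $1/2-\epsilon$, and a further arm $i$ with mean in $[1/2-\epsilon,1/2]$. The other arms are arbitrary. For $1\le d\le D$, let $N$ be the number of pulls of $i$ in the first $d$ free slots. Then the symmetrized algorithm satisfies*

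$$\frac{\mathbb EN}d\le\sqrt{\frac mk}\,\exp\Big(\frac{8\epsilon^2d}m+\frac12\Big).$$

*Proof.* Put $b=\lceil d/m\rceil$ and $W=\min\{1,mN/d\}\ge N/d$. The value of $W$ is settled once arm $i$ has had $b$ free pulls or slot $d$ is reached. It therefore depends on the rewards of arm $i$ only through the first $2b+1\le3b$ of them.

Let $\mathbb E_0$ refer to the instance in which $\mu_i$ is lowered to $1/2-\epsilon$. There, symmetry gives $\mathbb E_0N\le d/k$. Hence $\mathbb E_0W^2\le\mathbb E_0W\le m/k$.

Let $\mathcal L$ be the likelihood ratio of the first $3b$ rewards of arm $i$. A Bernoulli($1/2-\epsilon$) variable has variance at least $3/16$, so

$$\mathbb E_0\mathcal L^2\le(1+16\epsilon^2/3)^{3b}\le e^{16\epsilon^2b}.$$

By the Cauchy–Schwarz inequality, $\mathbb EW=\mathbb E_0[W\mathcal L]\le\sqrt{m/k}\,e^{8\epsilon^2b}$. Finally, $8\epsilon^2b\le8\epsilon^2d/m+1/2$. ∎

**Now we bound $\Psi_2$.** Fix $j>m$, and put $\epsilon=\delta_j$ and $\ell=\ln(j/m)$. If $\ell\le8$, then $m\ell/\epsilon\le8m/\delta_m\le8\Psi_1$.

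Otherwise, take the instance with best mean $1/2$ and profile $\delta\vee\epsilon$. Put $d^*=\lfloor m\ell/(32\epsilon^2)\rfloor\ge4$ and $d=\min\{D,d^*\}$. By Lemma 5 with $k=j$, the best arm's expected share of the first $d$ free slots is at most $e^{-\ell/4+1/2}<1/2$.

Hence $R\ge d\epsilon/2$. By (9), $d\ne D$, so $d=d^*$ and $m\ell/\epsilon\lesssim R$. Thus $\Psi_2\lesssim R$.

**Finally we bound $\Psi_3$, using one instance for all scales.** Put $j_{-1}=0$ and $j_n=(100m)^{2\cdot8^n}$ for $n\ge0$. Below, $n$ ranges over the values $n\ge0$ with $j_n\le K-1$, and $\epsilon_n=\delta_{j_n}$.

The indices $m^2<j\le j_0$ contribute at most $m\ln(10^4)/\delta_m\le10\Psi_1$ to $\Psi_3$. The indices $j_n<j\le j_{n+1}$ contribute at most $7m\ln j_n/\epsilon_n$. Therefore

$$\Psi_3\le10\Psi_1+7\sum_n\frac{m\ln j_n}{\epsilon_n}.\tag{11}$$

Start from best mean $1/2$ and profile $\delta$. For every $n$, raise the gaps of the arms $j_{n-1}<j\le j_n$ to $\epsilon_n$. The resulting instance lies in $\mathcal E(\delta)$. On it, let $M(x)$ be the expected number of free pulls of arms with gap at least $x$. Then $\int_0^\infty M(x)\,dx\le R$.

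Fix $n$. At least $j_n/2$ arms have indices in $(j_{n-1},j_n]$. The arms $0,\dots,j_{n-1}$ number at most $2j_n^{1/8}$, and $m\le j_n^{1/2}/100$.

Put $d^*=\lfloor m\ln j_n/(64\epsilon_n^2)\rfloor\ge2$ and $d=\min\{D,d^*\}$. By Lemma 5, the arms $0,\dots,j_{n-1}$ together have an expected share of the first $d$ free slots of at most

$$2j_n^{1/8}\cdot\frac{\sqrt2}{10}\,j_n^{-1/4}\cdot j_n^{1/8}\,e^{1/2}<\frac12.$$

All other arms have gap at least $\epsilon_n$. So $M(\epsilon_n)\ge d/2$ and $R\ge d\epsilon_n/2$. As before, (9) forces $d=d^*$, which gives

$$M(\epsilon_n)\gtrsim m\ln j_n/\epsilon_n^2.$$

The numbers $\ln j_n$ grow geometrically. For each dyadic $\epsilon$, the sum over those $n$ with $\epsilon_n\in(\epsilon/2,\epsilon]$ is therefore within a constant factor of its last term. Since $M$ is nonincreasing,

$$\sum_{n:\ \epsilon_n\in(\epsilon/2,\epsilon]}\frac{m\ln j_n}{\epsilon_n}\lesssim\epsilon\,M(\epsilon/2)\le4\int_{\epsilon/4}^{\epsilon/2}M(x)\,dx.$$

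Summing over dyadic $\epsilon$ and using (11) gives $\Psi_3\lesssim R$. Hence $\Psi(\delta)\lesssim R$, which proves Theorem 3. ∎
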